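\documentclass[a4paper,11pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{From a point to an interval in the McKean stochastic game: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baurdoux and van Schaik \cite{BvS} studied the McKean stochastic game for a spectrally negative L\'evy process with both a Gaussian component and jumps, when the discount rate $q>0$ and the Laplace exponent $\psi$ satisfy $0\leq\psi(1)\leq q$. They showed that the exercise region of the minimiser changes from a point to an interval as the penalty falls below a critical value. We give a shorter proof under the same assumptions. The critical value is written directly as a supremum of ratios of expectations, and it is located by comparison with the American put. From the earlier solution of the game we use only the shape of the saddle point.
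\end{abstract}

\noindent
{\footnotesize Keywords: Stochastic games, optimal stopping, L\'evy processes, Gittins index}

\noindent
{\footnotesize Mathematics Subject Classification (2000): 60G40, 91A15}

\section{Introduction}

This note returns to the main theorem of Baurdoux and van Schaik \cite{BvS} (henceforth BvS), which settled a question left open by Baurdoux and Kyprianou \cite{BK} (henceforth BK). We begin with the setting of those papers. Let $X$ be a spectrally negative L\'evy process, with its natural filtration completed as usual. We write $\psi(\lambda)=\log\mathbb{E}[e^{\lambda X_1}]$ for its Laplace exponent, $\sigma_X$ for its Gaussian coefficient and $\Pi$ for its L\'evy measure. The symbols $\mathbb{P}_x$ and $\mathbb{E}_x$ refer to the process started at $x$. This process can be realised as $x+X$ under $\mathbb{P}=\mathbb{P}_0$, so that the same stopping times are available for all starting points. Our standing assumptions are
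\begin{equation}\label{ass}
\sigma_X>0,\qquad q>0,\qquad 0\leq\psi(1)\leq q.
\end{equation}

Fix a strike $K>0$ and a penalty $\delta>0$, and put $k=\log K$ and $g(x)=(K-e^x)^+$. In the McKean stochastic game a maximiser picks a stopping time $\tau$, a minimiser picks a stopping time $\sigma$, and the former receives from the latter the expected amount
\begin{equation}\label{payoff}
M_x(\tau,\sigma)=\mathbb{E}_x\big[e^{-q(\tau\wedge\sigma)}g(X_{\tau\wedge\sigma})+\delta e^{-q\sigma}\mathbf{1}_{\{\sigma<\tau\}}\big].
\end{equation}
Stopping times may be infinite, and discounted quantities are zero at time $\infty$. A pair $(\tau^*,\sigma^*)$ is a \emph{saddle point} if
\[
M_x(\tau,\sigma^*)\leq M_x(\tau^*,\sigma^*)\leq M_x(\tau^*,\sigma)\quad\text{for all }\tau,\sigma,
\]
and the middle term is then the \emph{value} $V(x)$. A stopping rule $\sigma$ is \emph{optimal for the minimiser} if $\sup_\tau M_x(\tau,\sigma)=V(x)$ for every $x$.

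Games of this kind go back to Dynkin \cite{Dynkin}, and their Markovian theory is developed by Ekstr\"om and Peskir \cite{EP}. In the language of Kifer \cite{Kifer}, (\ref{payoff}) describes a perpetual put which the writer may cancel by paying $\delta$ on top of the intrinsic value. The Brownian case was solved by Kyprianou \cite{Kyp04}. For general L\'evy processes, Aspirot et al.\ \cite{AMS} give a verification theorem for games in which both players stop on half-lines, which is not the situation here.

In BK it was proved that, for $\delta$ below the at-the-money price $\bar\delta$ of the American put, the minimiser should stop on an interval $[k,y^*]$. Whether this interval is a single point was not decided there for processes with a Gaussian part and jumps. BvS showed that in this case there is a $\delta_0\in(0,\bar\delta)$ such that $y^*>k$ exactly when $\delta<\delta_0$. They consider the value $f_\delta$ of the maximiser's best reply to stopping at $k$. Using explicit formulae from BK, they estimate difference quotients from both sides to show that $\delta\mapsto f_\delta'(k+)$ is continuous and strictly decreasing. They then take $\delta_0$ to be its zero and treat $\delta=\delta_0$ by a limit. We know of no other proof.

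Here we reprove this result, under (\ref{ass}) and $\Pi\neq0$, as Theorem \ref{main}. As in BvS, we test whether stopping at $k$ can cost the minimiser more than $\delta$. However, we do not compute the best reply. Against each fixed $\tau$ the test is a linear inequality in $\delta$, and solving it gives the threshold at once. No derivative of a value function, continuity in $\delta$ or formula for $V$ is needed. The resulting expression for $\delta_0$ is a ratio of the kind familiar from the Gittins index, see Gittins \cite{Gittins}, Whittle \cite{Whittle} and Sonin \cite{Sonin}. Two further ideas are adapted from BvS: a jump across $k$ shows that $\delta_0>0$, and the comparison of two starting points in our last step appears, for another purpose, in the proof of their Theorem 9.

The note is arranged as follows. Subsections \ref{sub_scale} and \ref{sub_review} state the known results that we use, and Section \ref{sec_main} contains the proof.

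\subsection{Scale functions}\label{sub_scale}

We write $\tau_a^+$, $\tau_a^-$ and $T_{[a,b]}$ for the infimum of the times $t>0$ at which $X_t>a$, $X_t<a$ and $X_t\in[a,b]$ respectively. The hitting time $T_{[k,k]}$ of the point $k$ is denoted by $T_K$.

Let $\Phi(q)>0$ solve $\psi(\Phi(q))=q$, and let $W^{(q)}$ be the $q$-scale function of $X$, which is continuous and positive on $(0,\infty)$. For $a\leq x\leq b$ with $a<b$ we have
\begin{equation}\label{exit}
\mathbb{E}_x[e^{-q\tau_b^+}]=e^{-\Phi(q)(b-x)}
\quad\text{and}\quad
\mathbb{E}_x[e^{-q\tau_b^+}\mathbf{1}_{\{\tau_b^+<\tau_a^-\}}]=\frac{W^{(q)}(x-a)}{W^{(q)}(b-a)},
\end{equation}
see Theorems 3.12 and 8.1 in \cite{Kyp06}. Since $\sigma_X>0$, we also have $W^{(q)}(0)=0$ and $W^{(q)\prime}(0+)=2/\sigma_X^2$, see Section 3 of \cite{KKR}. Hence
\begin{equation}\label{linear}
\sup_{0<z\leq c}\frac{W^{(q)}(z)}{z}<\infty\quad\text{for every }c>0.
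\end{equation}

\subsection{Reviewing the saddle point}\label{sub_review}

Let
\[
U(x)=\sup_\tau\mathbb{E}_x[e^{-q\tau}g(X_\tau)]\quad\text{and}\quad\bar\delta=U(k).
\]
Note that $\bar\delta\geq e^{-q}\mathbb{E}_k[g(X_1)]>0$. By the general theory of optimal stopping (Section 2 of \cite{PS}), $e^{-qt}U(X_t)$ is a bounded right-continuous supermartingale, and $U\geq g$. About the game we take from BK only the following, which is also the starting point of BvS. It does not say whether $y^*=k$.

\begin{theorem}[BK]\label{BKthm}
Assume (\ref{ass}). For every $\delta>0$ the game has a saddle point $(\tau^*,\sigma^*)$.
\begin{itemize}
\item[(i)] If $\delta\geq\bar\delta$, then $V=U$.
\item[(ii)] If $\delta<\bar\delta$, one may take $\sigma^*=T_{[k,y^*]}$ for some $y^*=y^*(\delta)\geq k$.
\end{itemize}
\end{theorem}

\section{Single point or interval: the critical penalty as a ratio}\label{sec_main}

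For $x\in\mathbb{R}$ and a stopping time $\tau$ define
\[
A(x,\tau)=\mathbb{E}_x[e^{-q\tau}g(X_\tau)\mathbf{1}_{\{\tau<T_K\}}],\qquad
B(x,\tau)=\mathbb{E}_x[e^{-qT_K}\mathbf{1}_{\{T_K<\tau\}}],\qquad
h(x)=\mathbb{E}_x[e^{-qT_K}].
\]
These do not depend on $\delta$. Since $g(k)=0$, we have $M_x(\tau,T_K)=A(x,\tau)+\delta B(x,\tau)$. For $x>k$ we have $T_K>0$ almost surely, so that $B(x,\tau)\leq h(x)<1$. We may therefore set
\begin{equation}\label{ratio}
\delta_0=\sup_{x>k}\,\sup_\tau\frac{A(x,\tau)}{1-B(x,\tau)}.
\end{equation}
By this definition,
\begin{equation}\label{test}
\delta\geq\delta_0\quad\Longleftrightarrow\quad M_x(\tau,T_K)\leq\delta\ \text{ for all $x>k$ and all $\tau$.}
\end{equation}

We start with the one estimate that the proof requires.

\begin{lemma}\label{lem}
Assume (\ref{ass}). There is a constant $C\in(0,\infty)$ such that for all $x>k$ and all $\tau$
\[
A(x,\tau)\leq K(1-h(x))\leq C(\bar\delta-U(x)).
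\]
\end{lemma}

\begin{proof}
As $\psi(1)\leq q$, the process $e^{-qt+X_t}$ is a positive supermartingale. Stopping it at $T_K$ gives $Kh(z)\leq e^z$ for all $z\in\mathbb{R}$. Together with $h\leq1$ this yields $g\leq K(1-h)$, so by the strong Markov property at $\tau$
\[
A(x,\tau)\leq K\,\mathbb{E}_x[(e^{-q\tau}-e^{-qT_K})\mathbf{1}_{\{\tau<T_K\}}]\leq K(1-h(x)).
\]

For the second inequality, observe that $U(\log s)=\sup_\tau\mathbb{E}[e^{-q\tau}(K-se^{X_\tau})^+]$ is a supremum of convex non-increasing functions of $s>0$, and so is itself convex and non-increasing. Moreover $U(x)\leq K\mathbb{E}_x[e^{-q\tau_k^-}]\to0$ as $x\to\infty$. Fix $b>k$ with $U(b)\leq\bar\delta/2$. For $x\geq b$ the inequality holds with any $C\geq2K/\bar\delta$. For $k<x<b$, convexity gives
\begin{equation}\label{lower}
\bar\delta-U(x)\geq\frac{\bar\delta}{2}\,\frac{e^x-K}{e^b-K}\geq\frac{\bar\delta K}{2(e^b-K)}\,(x-k).
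\end{equation}
On the other hand, $X$ has no upward jumps, so a path from $x$ which passes $b$ does so either before $\tau_k^-$ or after $T_K$. By (\ref{exit}) and the strong Markov property at $T_K$,
\[
e^{-\Phi(q)(b-k)}\leq\mathbb{E}_x[e^{-q\tau_b^+}]\leq\frac{W^{(q)}(x-k)}{W^{(q)}(b-k)}+h(x)e^{-\Phi(q)(b-k)}.
\]
Thus on $(k,b)$ the function $1-h(x)$ is at most a constant times $W^{(q)}(x-k)$, and by (\ref{linear}) at most a constant times $x-k$. Comparing with (\ref{lower}) completes the proof.
\end{proof}

We can now prove the main result of BvS (their Theorem 6).

\begin{theorem}\label{main}
Assume (\ref{ass}) and $\Pi\neq0$. Then $\delta_0$, given by (\ref{ratio}), lies in $(0,\bar\delta)$ and has the following properties, which determine it uniquely.
\begin{itemize}
\item[(i)] If $\delta\in(0,\delta_0)$, then $T_K$ is not optimal for the minimiser, and the optimal time $T_{[k,y^*(\delta)]}$ has $y^*(\delta)>k$.
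\item[(ii)] If $\delta\in[\delta_0,\bar\delta]$, then $T_K$ is optimal for the minimiser and $V<\delta$ on $(k,\infty)$. In particular $y^*(\delta)=k$ for $\delta\in[\delta_0,\bar\delta)$.
\end{itemize}
\end{theorem}

\begin{proof}
First we show that $\delta_0<\bar\delta$. Optional stopping gives, for all $x\in\mathbb{R}$ and all $\tau$,
\begin{equation}\label{put}
A(x,\tau)+\bar\delta B(x,\tau)\leq\mathbb{E}_x[e^{-q(\tau\wedge T_K)}U(X_{\tau\wedge T_K})]\leq U(x).
\end{equation}
For $x>k$ we rearrange this and apply Lemma \ref{lem} to obtain
\[
\bar\delta\,(1-B(x,\tau))\geq A(x,\tau)+\bar\delta-U(x)\geq(1+1/C)\,A(x,\tau).
\]
Hence $\delta_0\leq\bar\delta\,C/(1+C)<\bar\delta$.

Next we show that $\delta_0>0$. Choose $\varepsilon>0$ with $\Pi(-\infty,-2\varepsilon)>0$, start $X$ at $x=k+\varepsilon$, and let $\tau$ be the time of its first jump in $(-\infty,-2\varepsilon)$. This time is exponentially distributed and independent of the process with all such jumps removed. The latter process stays in $(k,k+2\varepsilon)$ for a positive length of time, and with positive probability $\tau$ occurs before it leaves. On that event $\tau<T_K$ and $X_\tau<k$, so $A(x,\tau)>0$.

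\smallskip
Ad (i). By (\ref{test}) there are $x>k$ and $\tau$ with $M_x(\tau,T_K)>\delta$. But $V(x)\leq\delta$, because the minimiser may stop at once. So $T_K$ is not optimal, and Theorem \ref{BKthm} (ii) forces $y^*>k$.

\smallskip
Ad (ii). Let $z>k$ and pick $x\in(k,z)$. We realise the two games by $x+X$ and $z+X$ under $\mathbb{P}$. Let $\tau$ be the maximiser's saddle point strategy for $z+X$, and let $\sigma$ be the time at which $x+X$ hits $k$. Then
\[
V(z)\leq M_z(\tau,\sigma)\leq M_x(\tau,\sigma)\leq\delta,
\]
by the saddle point property, the monotonicity of $g$ and (\ref{test}) respectively. Suppose that $V(z)=\delta$, so that equality holds throughout. Since $g(z+u)<g(x+u)$ whenever $g(x+u)>0$, equality in the middle forces $e^{-q(\tau\wedge\sigma)}g(x+X_{\tau\wedge\sigma})=0$ almost surely. Then (\ref{payoff}) gives $M_x(\tau,\sigma)\leq\delta h(x)<\delta$, a contradiction. Hence $V<\delta$ on $(k,\infty)$.

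If $\delta<\bar\delta$, then from any $z\in(k,y^*)$ we would have $\sigma^*=0$ and so $V(z)\geq M_z(\infty,0)=\delta$. Therefore $y^*=k$, and $T_K=\sigma^*$ is optimal. If $\delta=\bar\delta$, then (\ref{put}) and Theorem \ref{BKthm} (i) give $M_x(\tau,T_K)\leq U(x)=V(x)$ for all $x$ and $\tau$, so again $T_K$ is optimal.

Finally, by (i) and (ii), $\delta_0$ is the least penalty for which $T_K$ is optimal, which proves uniqueness.
\end{proof}

\begin{remark}
The two parts of $X$ control the two ends of the range of $\delta_0$. The Gaussian part gives $\delta_0<\bar\delta$ through (\ref{linear}), while the jumps are used only to get $\delta_0>0$. If $\Pi=0$, then $A(x,\tau)=0$ for all $x>k$, so $\delta_0=0$ and the proof of (ii) shows that $T_K$ is optimal for every $\delta\in(0,\bar\delta]$, in agreement with \cite{Kyp04}.

By uniqueness, (\ref{ratio}) is the same threshold as in BvS. Their subsequent results, namely the integral equations for $\delta_0$ and $y^*$ and the dependence of $y^*$ on $\delta$ (their Theorems 8 and 9), are neither used nor reproved here.
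\end{remark}

\begin{thebibliography}{99}

\bibitem{AMS} Aspirot, L., Mordecki, E. and Sosa, A. (2024) Dynkin games for L\'evy processes. arXiv:2410.23509.

\bibitem{BK} Baurdoux, E.J. and Kyprianou, A.E. (2008) The McKean stochastic game driven by a spectrally negative L\'evy process. \textit{Electron. J. Probab.} \textbf{13}, 173--197.

\bibitem{BvS} Baurdoux, E.J. and van Schaik, K. (2011) Further calculations for the McKean stochastic game for a spectrally negative L\'evy process: from a point to an interval. \textit{J. Appl. Probab.} \textbf{48}, 200--216. Theorem numbers refer to arXiv:0910.4621.

\bibitem{Dynkin} Dynkin, E.B. (1969) A game-theoretic version of an optimal stopping problem. \textit{Dokl. Akad. Nauk SSSR} \textbf{185}, 16--19.

\bibitem{EP} Ekstr\"om, E. and Peskir, G. (2008) Optimal stopping games for Markov processes. \textit{SIAM J. Control Optim.} \textbf{47}, 684--702.

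\bibitem{Gittins} Gittins, J.C. (1979) Bandit processes and dynamic allocation indices. \textit{J. Roy. Statist. Soc. Ser. B} \textbf{41}, 148--177.

\bibitem{Kifer} Kifer, Y. (2000) Game options. \textit{Finance Stoch.} \textbf{4}, 443--463.

\bibitem{KKR} Kuznetsov, A., Kyprianou, A.E. and Rivero, V. (2012) The theory of scale functions for spectrally negative L\'evy processes. In \textit{L\'evy Matters II}, Lecture Notes in Math. \textbf{2061}, Springer, 97--186.

\bibitem{Kyp04} Kyprianou, A.E. (2004) Some calculations for Israeli options. \textit{Finance Stoch.} \textbf{8}, 73--86.

\bibitem{Kyp06} Kyprianou, A.E. (2006) \textit{Introductory Lectures on Fluctuations of L\'evy Processes with Applications}. Springer.

\bibitem{PS} Peskir, G. and Shiryaev, A.N. (2006) \textit{Optimal Stopping and Free-Boundary Problems}. Birkh\"auser.

\bibitem{Sonin} Sonin, I.M. (2008) A generalized Gittins index for a Markov chain and its recursive calculation. \textit{Statist. Probab. Lett.} \textbf{78}, 1526--1533.

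\bibitem{Whittle} Whittle, P. (1980) Multi-armed bandits and the Gittins index. \textit{J. Roy. Statist. Soc. Ser. B} \textbf{42}, 143--149.

\end{thebibliography}
\end{document}
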